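\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}

\title{A Speed Limit for Infeasible Interior-point Algorithms\\ on Singular SDP and Exact Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infeasible primal-dual interior-point algorithms for semidefinite programming (SDP) are known to converge linearly when a complementary optimal pair exists. Tsuchiya, Louren\c{c}o, Muramatsu and Okuno proved that they still converge without such a pair, to a value between the primal and dual optimal values, provided that neither problem is strongly infeasible. We determine how fast. We show that the predictor-corrector algorithm of Potra and Sheng drives the residuals to zero linearly \emph{if and only if} a complementary optimal pair exists. On every other instance that is not strongly infeasible, the $k$th iterate has norm $\Theta(k^2)$ and the residuals decay as $\Theta(k^{-2/\gamma})$, where $\gamma$ is a rational invariant of the SDP. The lower bounds come from an inequality that assumes no particular search direction, barrier or neighborhood. It covers every method that scales its residuals and obeys a fraction-to-the-boundary rule, even with different primal and dual stepsizes. It also shows that a linearly convergent method can reach only \emph{finitely many} values in the duality gap, and we characterize these values. Finally, we obtain the exact orders of $\tau$ and $\kappa$ in the homogeneous self-dual embedding. The analogue for the embedding of the convergence theorem of Tsuchiya et al., which they left open, holds exactly when $\gamma<1$.

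\medskip\noindent
{\bf keywords}: semidefinite programs, duality gaps, infeasible interior-point algorithms, rates of convergence, lower bounds, self-dual embedding
\end{abstract}

\section{Introduction}

The appeal of interior-point algorithms is that each additional digit of accuracy costs a bounded number of iterations. For infeasible primal-dual algorithms in semidefinite programming (SDP), this is proved under the hypothesis that the primal and dual problems have optimal solutions with equal values \cite{PS,Zhang}. A linear program with a finite optimal value always satisfies this hypothesis. An SDP need not: an optimum may be unattained, there may be a duality gap, or a problem may be weakly infeasible.

Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} showed that the algorithms remain meaningful in these situations. Unless one of the problems is strongly infeasible, the residuals and the complementarity gap $X^k\bullet S^k$ tend to zero, and suitably modified objective values tend to a limit between the two optimal values. The limit depends on the initial iterate and can range over a whole interval. Their proof is by compactness and gives no rate. It leaves open whether the algorithms are still efficient, and whether a better stepsize rule or search direction could help if they are not.

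We answer these questions for each individual SDP. We attach to the problem a rational number $\gamma\ge0$, which vanishes exactly when a complementary optimal pair exists, and prove the following.
\begin{enumerate}
\item If $\gamma>0$, the algorithm of Potra and Sheng \cite{PS} reduces the residuals at the exact rate $k^{-2/\gamma}$, and its iterates grow exactly like $k^2$. The classical hypothesis is therefore necessary for linear convergence. If both problems are feasible, the rate is never worse than $k^{-2}$ (Theorem~\ref{th:ps}).
\item No method taking \emph{local} steps, with a common stepsize and a complementarity gap of the order of the residuals, has a better rate (Theorem~\ref{th:lower}). Newton steps with a common stepsize are local. So are steps in arbitrary directions that go at most a fixed fraction of the way to the boundary of the cone.
\item Different primal and dual stepsizes can restore linear convergence, but only towards finitely many values. If the optimal values are finite and both problems have singularity degree one, these are just the two optimal values. The intermediate limits found in \cite{TLMO} can then be approached only sublinearly (Theorem~\ref{th:finite}).
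\item The same number $\gamma$ determines the asymptotics of the homogeneous self-dual embedding (Theorem~\ref{th:hsd}). This answers a question raised in \cite{TLMO}.
\end{enumerate}
The common source of the lower bounds is Theorem~\ref{th:speed}. At an infeasible iterate, the dual objective value $b^Ty$ can exceed the primal one $C\bullet X$. Roughly speaking, while this excess dominates the residuals and $X\bullet S$, a local step gains only
\[
O\Biggl(\sqrt{\frac{X\bullet S}{b^Ty-C\bullet X}}\Biggr)
\]
digits of feasibility.

Section~\ref{sec:main} states the results and discusses earlier work. Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:proof} proves the general theorems. Section~\ref{sec:app} treats specific algorithms. Section~\ref{sec:ex} gives examples, including a strongly feasible SDP that requires doubly exponentially many iterations.

\section{Main Results}\label{sec:main}

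\subsection{Setup and Terminology}

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent. Write $A(X)=(A_i\bullet X)_{i=1}^m$ and $A^*y=\sum_iy_iA_i$. Fix matrices $I_p,I_d\succ0$. Following \cite{TLMO}, for $\eps,\eta\ge0$ we consider
\begin{align*}
\PP(\eps,\eta):&\quad \min\ (C+\eps I_d)\bullet X\quad\text{s.t. } A(X)=b+\eta A(I_p),\ X\succeq0,\\
\DD(\eps,\eta):&\quad \max\ (b+\eta A(I_p))^Ty\quad\text{s.t. } C+\eps I_d-A^*y=S,\ S\succeq0.
\end{align*}
The problems to be solved are $\PP=\PP(0,0)$ and $\DD=\DD(0,0)$, with optimal values $v(\PP)$ and $v(\DD)$. A \emph{complementary pair} consists of feasible solutions of $\PP$ and $\DD$ with $X\bullet S=0$.

Unless stated otherwise, we assume that the pair is \emph{asymptotically pd-feasible}, that is, neither problem is strongly infeasible. Equivalently, for all $\eps,\eta>0$ the problems $\PP(\eps,\eta)$ and $\DD(\eps,\eta)$ are strongly feasible (they satisfy Slater's condition). They then have nonempty compact optimal sets and a common optimal value $v(\eps,\eta)$. The common value is also defined, though possibly infinite, if exactly one parameter is zero. By \cite[Theorems 1 and 4]{TLMO}, the limits
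\[
\tv(\lambda)=\lim_{t\downarrow0}v(t,\lambda t)\quad(0\le\lambda<\infty),\qquad \tv(\infty)=\lim_{t\downarrow0}v(0,t)
\]
exist in $[-\infty,\infty]$, the function $\tv$ is nonincreasing, and
\begin{equation}\label{ends}
\tv(0)=v(\PP),\qquad \tv(\infty)=v(\DD).
\end{equation}

A \emph{point} is a tuple $w=(X,S,y,\eps,\eta)$ with $\eps,\eta>0$ such that $X$ is feasible for $\PP(\eps,\eta)$ and $(S,y)$ is feasible for $\DD(\eps,\eta)$. We call $\eps,\eta$ its parameters. Convex combinations of points are points. We put
\begin{gather*}
g(w)=X\bullet S,\qquad d(w)=b^Ty-C\bullet X,\qquad f(w)=(C+\eps I_d)\bullet X,\\
p(w)=I_d\bullet X,\qquad q(w)=I_p\bullet S,\qquad r(w)=\eps p(w)+\eta q(w).
\end{gather*}
The quantities $g,p,q,r$ are nonnegative. The numbers $f$ and $f-g$ are the modified primal and dual objective values of \cite{TLMO}. A point is \emph{optimal} if $g=0$. We abbreviate $g(w')$ to $g'$, $g(w^k)$ to $g_k$, and so on.

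For two points let
\[
\Gamma(w,w')=(X+X')\bullet(S+S'),
\]
which is four times the complementarity gap at their midpoint. The step from $w$ to $w'$ is \emph{$K$-local} if $\Gamma(w,w')\le K(g+g')$. A sequence of points is \emph{local} if all its steps are $K$-local for one $K$. Section~\ref{sec:ipm} shows that interior-point algorithms generate local sequences.

We write $a_k\asymp a'_k$ if the ratio eventually lies between two positive constants. Constants may depend on the instance and on the sequence considered, but never on $k$.

\subsection{Main Results}

The first theorem concerns an arbitrary pair of points and mentions no algorithm. The function $\Phi$ in it measures the number of digits of feasibility.

\begin{theorem}[speed limit]\label{th:speed}
There are a constant $M\ge1$ and a function $\Phi:(0,1/M]^2\to\R$ with
\begin{equation}\label{Phi}
\Phi(t,t)=\log\frac1t,\qquad \Phi(\eps,\eta)\ge\frac1M\log\frac1{\max\{\eps,\eta\}}-M,
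\end{equation}
such that the following holds. Let $w,w'$ be points, and put $e=\max\{\eps,\eta,\eps',\eta'\}$ and $D=\min\{d,d'\}$. If $e\le1/M$ and $D\ge M(\Gamma(w,w')+e)$, then
\[
|\Phi(\eps',\eta')-\Phi(\eps,\eta)|\le M\sqrt{\Gamma(w,w')/D}.
\]
\end{theorem}

Call a sequence of points \emph{fast} if it is local, $\eps_k,\eta_k,g_k\to0$, and at least one of the following holds:
\[
\sum_k\sqrt{g_k}<\infty,\qquad\text{or}\qquad \max\{\eps_k,\eta_k\}\to0\ \text{ R-linearly}.
\]
The first alternative includes linear convergence of $g_k$. Let $\Lambda$ be the set of all $\bar v\in\R$ for which some sequence of points, local or not, satisfies
\begin{equation}\label{Lambda}
\eps_k,\eta_k,g_k\to0,\qquad C\bullet X^k\to\bar v,\qquad b^Ty^k\to\bar v.
\end{equation}

\begin{theorem}\label{th:finite}
The following statements hold.
\begin{enumerate}
\item $\Lambda$ is a finite subset of $[v(\DD),v(\PP)]$.
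\item If a fast sequence satisfies $f_k\to\bar v\in\R$, then $\bar v\in\Lambda$.
\item Conversely, for each $\bar v\in\Lambda$ there is a fast sequence with $f_k\to\bar v$ in which $\eps_k$, $\eta_k$ and $g_k$ are decreasing geometric sequences.
\item $\Lambda\supseteq\{v(\PP),v(\DD)\}\cap\R$, with equality if $\tv:[0,\infty]\to[-\infty,\infty]$ is continuous at $0$ and $\infty$.
\end{enumerate}
\end{theorem}

By \cite[Theorem 3.1]{TLMO2}, the continuity in item 4 holds for $I_p=I_d=I$ when $\PP$ and $\DD$ are feasible and have singularity degree one.

To state rates, let $\rho(t)$ be the minimum of $p+q$ over the optimal points with $\eps=\eta=t$. This function is semialgebraic, so there is a unique rational $\gamma\ge0$ with
\[
1+\rho(t)\asymp t^{-\gamma}\qquad(t\downarrow0).
\]
We call $\gamma$ the \emph{growth exponent} of the SDP.

\begin{proposition}\label{pr:gamma}
The growth exponent has the following properties.
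\begin{enumerate}
\item It does not depend on $I_p$ and $I_d$.
\item $\gamma=0$ if and only if a complementary pair exists.
\item If $\PP$ and $\DD$ are feasible, then $\gamma\le1$, with equality if and only if $\tv$ is not constant on $(0,\infty)$.
\end{enumerate}
\end{proposition}

Thus $0<\gamma<1$ when the optimal values are finite and equal but not both attained. If there is a finite nonzero duality gap and both problems have singularity degree one, then $\gamma=1$.

\begin{theorem}\label{th:lower}
Consider a local sequence with $\eps_k=\eta_k=t_k\to0$.
\begin{enumerate}
\item Suppose that $\gamma>0$ and $g_k=O(t_k^\sigma)$, where $\sigma\ge0$ and $\sigma>1-\gamma$. Then there is $c>0$ with $t_k\ge c\,k^{-2/(\gamma+\sigma-1)}$ for all $k\ge1$.
\item Suppose that $\gamma\ge1$ and $g_k\to0$. Then $\sum_k\sqrt{g_k}=\infty$, and $t_k$ does not converge R-linearly.
\end{enumerate}
\end{theorem}

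In Section~\ref{sec:app} we show that the algorithm of Potra and Sheng attains the bound of item 1 with $\sigma=1$ on every instance. We also find its rate on strongly infeasible problems, and we analyze the self-dual embedding.

\subsection{Related Work}

The closest work is \cite{TLMO} and its sequel \cite{TLMO2}. The function $v(\eps,\eta)$, its link with the limits of infeasible algorithms, and the use of semialgebraic geometry to study it all come from \cite{TLMO}. Neither paper counts iterations. Linear convergence in the case $\gamma=0$ is classical \cite{PS,Zhang}, and identity \eqref{cross} below is a form of the orthogonality relation used in those analyses. Todd \cite{Todd} explains how infeasible algorithms search for infeasibility certificates. Freund, Ord\'o\~nez and Toh \cite{FOT} found experimentally that iteration counts correlate with a geometric measure involving the norms of the solutions.

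The self-dual embedding originates in \cite{YTM}. Its limiting behavior on irregular conic problems is studied in \cite{LSZ}, and related complexity results for determining the status of a problem appear in \cite{NTY,KT}. We have not found the exponents of Theorem~\ref{th:hsd} in that literature.

Rates of convergence of a central path, as a function of its parameter, are studied in \cite{SWW,BM}. Puiseux expansions are used in \cite{MST} to accelerate algorithms on strongly feasible problems, including self-dual embeddings of instances with a duality gap. Our question is instead how many steps are needed to reduce the parameter.

Measuring iteration counts by the length or curvature of a path goes back to \cite{SSZ,NT}. Lower bounds obtained by counting linear pieces appear in \cite{ABGJ,AGV}. Those bounds concern specially constructed linear programs of growing dimension, whereas ours concern the dependence on accuracy for a fixed SDP. The finiteness of $\Lambda$ is analogous to the finiteness of the set of asymptotic critical values of a semialgebraic function \cite{KOS}, although we prove it directly.

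\section{Preliminaries}\label{sec:prel}

\subsection{Basic Relations}

Put $J=I_p\bullet I_d$ and $c_0=C\bullet I_p$. At any point, $A(I_p)^Ty=c_0+\eps J-q$. Expanding $X\bullet S$ therefore gives
\begin{equation}\label{dr}
d=r-g-\eta c_0-\eps\eta J.
\end{equation}
For two points, let $\Delta$ denote the value at $w$ minus the value at $w'$. The matrix $\Delta X-\Delta\eta\,I_p$ lies in the kernel of $A$, and $\Delta S-\Delta\eps\,I_d$ lies in the range of $A^*$. They are orthogonal, so
\begin{equation}\label{cross}
0\le X\bullet S'+X'\bullet S=g+g'-\Delta\eps\,\Delta p-\Delta\eta\,\Delta q+J\,\Delta\eps\,\Delta\eta.
\end{equation}
This remains valid if some parameters are zero.

We record two consequences. If $\eps'/\eps$ and $\eta'/\eta$ lie in $[\lambda',\lambda]\subset(0,1)$, then
\begin{equation}\label{compare}
(1-\lambda)\,r\le r'/\lambda'+g+g'+J\eps\eta.
\end{equation}
If $\eps=\eta=t$ and $0<\lambda<1$, take for $w'$ the points defining $\rho(2t)$ and $\rho(\lambda t)$. This gives
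\begin{equation}\label{diag}
t\rho(2t)-g-Jt^2\ \le\ r\ \le\ t\rho(\lambda t)+\frac g{1-\lambda}+Jt^2.
\end{equation}

Weak duality gives
\begin{equation}\label{weak}
f-g\le v(\eps,\eta)\le f.
\end{equation}
The matrix $X$ stays feasible when $\eps$ changes, and $(S,y)$ stays feasible when $\eta$ changes. Hence, for all $\tilde\eps,\tilde\eta>0$,
\begin{align}
v(\tilde\eps,\eta)&\le v(\eps,\eta)+g+(\tilde\eps-\eps)\,p,\label{sub1}\\
v(\eps,\tilde\eta)&\ge v(\eps,\eta)-g+(\tilde\eta-\eta)(c_0+\eps J-q).\label{sub2}
\end{align}
Applied to optimal points, these inequalities show that $v$ is concave in $\eps$ and convex in $\eta$. With $\tilde\eps=\eps/2$ and $\tilde\eta=\eta/2$ they also show that an optimal point with $\eps\le1$ satisfies
\begin{equation}\label{rbound}
r/2\le v(\eps,\eta/2)-v(\eps/2,\eta)+O(\eta).
\end{equation}

The next lemma converts curvature of $v$ into a bound on the length of a step.

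\begin{lemma}\label{le:segment}
Let two points share $X$ and $\eta$, and let both have $g\le G$. Suppose that $v(\cdot,\eta)$ is $C^2$ with $-v_{\eps\eps}\ge\lambda$ on an open interval of length $\ell$ lying between their values of $\eps$. Then $\lambda\ell^2\le8G$. The same holds for two points sharing $(S,y,\eps)$, with $v_{\eta\eta}\ge\lambda$ on an interval between their values of $\eta$.
\end{lemma}

\begin{proof}
Since $X$ is fixed, $g$ is affine on the segment joining the two points, so $g\le G$ there. By \eqref{weak}, the function $\tilde\eps\mapsto(C+\tilde\eps I_d)\bullet X-v(\tilde\eps,\eta)$ takes values in $[0,G]$ on the closure of the interval. Its second derivative is at least $\lambda$. Hence the mean of its endpoint values exceeds its midpoint value by at least $\lambda\ell^2/8$. For the second statement use $\tilde\eta\mapsto v(\eps,\tilde\eta)-(b+\tilde\eta A(I_p))^Ty$.
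\end{proof}

\subsection{Infeasible Primal-dual Interior-point Algorithms}\label{sec:ipm}

As in \cite{TLMO}, we take the initial iterate to be a point with $\eps=\eta=1$ and $X^0,S^0\succ0$. For instance, let $X^0$ and $S^0$ be large multiples of $I$, let $y^0=0$, and put $I_d=S^0-C$ and $I_p=X^0-\bar X$, where $A(\bar X)=b$. A search direction $(U,V,z)$ for $(X,S,y)$ is required to satisfy
\begin{equation}\label{lin}
A(U)=-\eta A(I_p),\qquad V+A^*z=-\eps I_d.
\end{equation}
Primal and dual stepsizes $s_p,s_d<1$ then lead to a point with parameters $\eps'=(1-s_d)\eps$ and $\eta'=(1-s_p)\eta$.

\begin{proposition}\label{pr:local}
A step from a point $w$ to a point $w'$ is $K$-local in each of the following cases.
\begin{enumerate}
\item The parameters do not change $(K=2)$.
\item $(X',S')=(X,S)+s(U,V)$ with $s\ge0$ and $X\bullet V+S\bullet U\le0$ $(K=3)$.
\item $X'\succeq\zeta X$ and $S'\succeq\zeta S$ for some $\zeta>0$ $(K=1+2/\zeta)$.
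\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Gamma(w,w')=g+g'+(X\bullet S'+X'\bullet S)$. The bracket equals $g+g'$ in case 1, by \eqref{cross}. It is at most $2g$ in case 2 and at most $2g'/\zeta$ in case 3.
\end{proof}

Case 2 covers the Newton direction for $XS=\nu I$ with $n\nu\le X\bullet S$, under any of the usual symmetrizations. In particular it covers Zhang's algorithm \cite{Zhang}. Case 3 holds whenever each of the two stepsizes is at most $1-\zeta$ times the largest one that keeps the matrix in the cone. This is the \emph{fraction-to-the-boundary rule}, and it puts no restriction on the direction.

We next recall Algorithm 2.1 of Potra and Sheng \cite{PS}. It uses suitable constants $0<\alpha<\beta<1/2$. Its iterates have $\eps_k=\eta_k=t_k$ and $X^k,S^k\succ0$, and they satisfy
\begin{equation}\label{nbhd}
\|(X^k)^{1/2}S^k(X^k)^{1/2}-\nu_kI\|_F\le\alpha\nu_k,\qquad \nu_k=\nu_0t_k,
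\end{equation}
where $\nu_0=X^0\bullet S^0/n$. At $(X,S)=(X^k,S^k)$, the predictor direction solves \eqref{lin} and
\begin{equation}\label{newton}
X^{1/2}VX^{1/2}+\sym(X^{-1/2}USX^{1/2})=-X^{1/2}SX^{1/2},
\end{equation}
where $\sym(Z)=(Z+Z^T)/2$. The common stepsize $s_k\le1$ satisfies
\begin{equation}\label{step}
s_k\ge\frac2{1+\sqrt{1+4\delta_k/(\beta-\alpha)}},\qquad \delta_k=\frac{\|X^{-1/2}UVX^{1/2}\|_F}{\nu_k},
\end{equation}
and $t_{k+1}=(1-s_k)t_k$. If $s_k=1$, the algorithm stops with a complementary pair. Otherwise the predicted point satisfies \eqref{nbhd} with $\beta,\nu_{k+1}$ in place of $\alpha,\nu_k$, and a corrector step restores \eqref{nbhd} without changing the parameters.

These one-step properties are proved in \cite{PS} and do not require the existence of optimal solutions. Taking the trace in \eqref{newton} gives $X\bullet V+S\bullet U=-X\bullet S$. By Proposition~\ref{pr:local}, the predicted and corrected points together form a local sequence. Along it, $g\asymp t$.

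We also use the standard fact that for $\eps,\eta,\nu>0$ there is a unique point with parameters $\eps,\eta$ and $XS=\nu I$. By the implicit function theorem it depends analytically on $(\eps,\eta,\nu)$; see \cite[Appendix A]{TLMO}.

\subsection{Semialgebraic Sets and Functions}

We need the following standard facts \cite{BCR,DM}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula in polynomial inequalities is semialgebraic. In particular $v$, its partial derivatives, $\rho$ and $\Lambda$ are semialgebraic. A countable semialgebraic subset of $\R$ is finite.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S3)] Near $0$, a semialgebraic function $\varphi:(0,1)\to\R$ is either identically zero, or is $C^1$ and satisfies $\varphi(s)=cs^a(1+o(1))$ and $s\varphi'(s)=(a+o(1))\varphi(s)$, with $c\ne0$ and $a$ rational.
\item[(S4)] A semialgebraic function on $(0,\infty)^2$ is $C^2$ on a dense open semialgebraic subset.
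\item[(S5)] Given a finite semialgebraic partition of $(0,\infty)^2$, there are $\delta\in(0,1)$ and continuous semialgebraic functions $0<\varphi_1<\dots<\varphi_N$ on $(0,\delta)$, all tending to $0$ at $0$, such that each \emph{sector}
\[
\Sigma_i=\{(\eps,\eta)\in(0,\delta)^2:\varphi_i(\eps)<\eta<\varphi_{i+1}(\eps)\},\qquad 0\le i\le N,
\]
lies in one member of the partition. Here $\varphi_0=0$ and $\varphi_{N+1}=\infty$. One of the $\varphi_i$ may be taken to be the identity.
\end{itemize}
Fact (S5) is a cylindrical decomposition, compatible with the partition and the diagonal, restricted to a small square.

\section{Proof of the Main Results}\label{sec:proof}

Let $\Omega$ be a dense open semialgebraic subset of $(0,\infty)^2$ on which $v$ is $C^2$. On $\Omega$ put
\[
H_1=-\eps^2v_{\eps\eps}\ge0,\qquad H_2=\eta^2v_{\eta\eta}\ge0.
\]
Either function can vanish on an open set. The key lemma says that they cannot both be small where $r$ is large.

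\begin{lemma}\label{le:curv}
There is $c_1\in(0,1)$ such that every point $w$ with $(\eps,\eta)\in\Omega$, $\max\{\eps,\eta\}\le c_1$ and $g+\eps+\eta\le c_1r$ satisfies
\[
\max\{H_1(\eps,\eta),H_2(\eps,\eta)\}\ge c_1r.
\]
\end{lemma}

\begin{proof}
Suppose that the statement fails with $c_1=s$ for every $s\in(0,1)$. By (S1) and (S2), there is a semialgebraic curve of points $w(s)$, with parameters in $\Omega$, along which
\begin{equation}\label{bad}
\eps,\eta\le s,\qquad g+\eps+\eta+H_1+H_2=o(r)\qquad(s\downarrow0).
\end{equation}
By (S3), $\eps\asymp s^{a_1}$ and $\eta\asymp s^{a_2}$ with $a_1,a_2\ge1$.

Let $w^*(s)$ be an optimal point with the same parameters as $w(s)$. By \eqref{sub1} and \eqref{sub2},
\begin{equation}\label{grad}
p^*=v_\eps,\qquad q^*=c_0+\eps J-v_\eta.
\end{equation}
So $p^*$, $q^*$ and $r^*$ are semialgebraic functions of $s$. Apply \eqref{compare} to $w(s)$ and $w^*(s/2)$. The ratios of their parameters tend to $2^{-a_1}$ and $2^{-a_2}$, and $g+J\eps\eta=o(r)$. Hence $r(s)=O(r^*(s/2))$, which is $O(r^*(s))$ by (S3). In particular $r^*>0$ for small $s$, and \eqref{bad} holds with $r^*$ in place of $r$.

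Let a dot denote $s\,d/ds$. When we differentiate \eqref{grad}, the mixed derivatives cancel in the following combination:
\begin{equation}\label{energy}
-\dot\eps\,\dot p^*-\dot\eta\,\dot q^*=-v_{\eps\eps}\dot\eps^2+v_{\eta\eta}\dot\eta^2-J\dot\eps\dot\eta.
\end{equation}
By (S3), the right side is $O(H_1+H_2+\eps\eta)=o(r^*)$.

Now consider the left side. If $p^*$ is bounded near $0$, then $\eps p^*$ and $\dot\eps\dot p^*$ are both $O(\eps)=o(r^*)$. Otherwise $p^*\asymp s^{-a}$ with $a>0$, and $-\dot\eps\dot p^*=(a_1a+o(1))\eps p^*$. In both cases $-\dot\eps\dot p^*\ge c\,\eps p^*-o(r^*)$ for some $c>0$. The same argument applies to $\eta$ and $q^*$. The left side of \eqref{energy} is thus at least $(c-o(1))r^*$ for some $c>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:speed}]
The idea is to build $\Phi$ so that, in each sector, it depends only on a variable in which $v$ is curved.

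\medskip\noindent
{\bf (Step 1) Construction of $\Phi$.}
Apply (S5) to the partition into $\Omega\cap\{H_1\ge H_2\}$, $\Omega\cap\{H_1<H_2\}$ and the complement of $\Omega$. The sectors are open and $\Omega$ is dense, so each sector lies in the first or the second set. We say that it has type 1 or type 2 accordingly.

Use the coordinates $x_1=\log(1/\eps)$ and $x_2=\log(1/\eta)$. The graph of $\varphi_i$ becomes a curve $x_2=F_i(x_1)$. By (S3), $F_i'$ has a positive finite limit at $+\infty$. After decreasing $\delta$, we may thus extend each $F_i$ to an increasing bi-Lipschitz bijection of $\R$.

On a sector of type $j$ we set $\Phi=h(x_j)$, where $h$ depends on the sector. On the two sectors adjacent to the diagonal, $h$ is the identity. We then move outwards, one sector at a time. On crossing the graph of $\varphi_i$, we keep $h$ if the type does not change. We replace $h$ by $h\circ F_i^{-1}$ if the type changes from 1 to 2, and by $h\circ F_i$ if it changes from 2 to 1.

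The formulas for adjacent sectors agree on their common boundary. So $\Phi$ extends continuously to $(0,\delta)^2$, and $\Phi(t,t)=\log(1/t)$. The finitely many functions $h$ are increasing and bi-Lipschitz, with a common constant $L$. This gives \eqref{Phi} for all large $M$. We also require
\[
M>1/\delta,\qquad M\ge\max\{2|c_0|,\ 64/c_1,\ 16(N+1)L/\sqrt{c_1}\}.
\]

\medskip\noindent
{\bf (Step 2) Splitting the step.}
Write $\Gamma=\Gamma(w,w')$. The tuples
\[
w^{(1)}=(X,S',y',\eps',\eta),\qquad w^{(2)}=(X',S,y,\eps,\eta')
\]
are points, and $d(w^{(1)})+d(w^{(2)})=d+d'$. Hence one of them has $d\ge D$. Join it to $w$ and to $w'$ by line segments. On one segment only $(S,y,\eps)$ varies, and on the other only $(X,\eta)$ varies. So $g$ and $d$ are affine on both.

The gaps of $w,w',w^{(1)},w^{(2)}$ are nonnegative and sum to $\Gamma$. Consequently every point of the two segments satisfies $g\le\Gamma$, $d\ge D$ and $\max\{\eps,\eta\}\le e\le c_1$. By \eqref{dr} and the choice of $M$, it also satisfies
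\[
r\ge D-|c_0|e\ge D/2,\qquad g+\eps+\eta\le2D/M\le c_1r.
\]
Lemma~\ref{le:curv} now shows that $H_j\ge c_1D/2$ wherever the parameters of such a point lie in a sector of type $j$.

\medskip\noindent
{\bf (Step 3) The change in $\Phi$.}
Consider the segment on which $\eps$ varies. The $\varphi_i$ are strictly increasing, so its projection to the parameter plane meets each graph at most once and each sector in an interval. On an interval in a sector of type 2, $\Phi$ is constant. On an interval with endpoints $\eps_1<\eps_2$ in a sector of type 1, we have $-v_{\eps\eps}\ge c_1D/(2\eps_2^2)$. Lemma~\ref{le:segment} gives
\[
(1-\eps_1/\eps_2)^2\le\frac{16\Gamma}{c_1D}\le\frac14.
\]
The change in $\Phi$ on this interval is therefore at most
\[
L\log(\eps_2/\eps_1)\le2L(1-\eps_1/\eps_2)\le8L\sqrt{\Gamma/(c_1D)}.
\]
The other segment is treated in the same way, with the two types exchanged. Summing over at most $2(N+1)$ intervals proves the theorem.
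\end{proof}

\begin{lemma}\label{le:fast}
Every fast sequence satisfies $\liminf_kd_k=0$.
\end{lemma}

\begin{proof}
By \eqref{dr}, $\liminf d_k\ge0$. Suppose that it is positive. Since $\Gamma(w^k,w^{k+1})\le K(g_k+g_{k+1})\to0$, Theorem~\ref{th:speed} applies to all but finitely many steps. Summing and using \eqref{Phi}, we get
\[
\log\frac1{\max\{\eps_k,\eta_k\}}=O\Bigl(1+\sum_{j\le k}\sqrt{g_j}\Bigr).
\]
The left side tends to infinity, so $\sum_j\sqrt{g_j}=\infty$. The right side is $o(k)$, so the parameters do not converge R-linearly. Thus the sequence is not fast.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
By \eqref{dr} and \eqref{weak}, condition \eqref{Lambda} is equivalent to
\begin{equation}\label{Lambda2}
\eps_k,\eta_k,g_k,r_k\to0,\qquad v(\eps_k,\eta_k)\to\bar v.
\end{equation}
We use the following observation twice.
\begin{itemize}
\item[$(*)$] Suppose that $\eps,\eta,g,r\to0$ along two sequences of points with parameters $(\eps_k,\eta_k)$ and $(\eps_k,\tilde\eta_k)$, where $\eta_k\asymp\tilde\eta_k$. Then $v(\eps_k,\eta_k)-v(\eps_k,\tilde\eta_k)\to0$.
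\end{itemize}
Indeed, \eqref{sub2} gives $v(\eps_k,\tilde\eta_k)\ge v(\eps_k,\eta_k)-O(g_k+\eta_k+r_k)$, and the two sequences can be exchanged.

\emph{Item 1.} Let $\bar v\in\Lambda$, with a sequence as in \eqref{Lambda}. If $\bar X$ is feasible for $\PP$, then $0\le\bar X\bullet S^k=(C+\eps_kI_d)\bullet\bar X-b^Ty^k$. Hence $\bar v\le v(\PP)$. In the same way $\bar v\ge v(\DD)$.

By \eqref{Lambda2} and (S2), there is a semialgebraic curve of points along which $\eps,\eta,g,r$ and $|v(\eps,\eta)-\bar v|$ tend to $0$. By (S3) we may parametrize it by $\eps$. Call it $\bar w(\eps)$. It satisfies
\begin{equation}\label{curve}
\bar\eta(\eps)=c\,\eps^a(1+o(1)),\qquad g(\bar w(\eps))+r(\bar w(\eps))=O(\eps^\xi),
\end{equation}
for some $c>0$, some rational $a>0$ and some $\xi\in(0,1]$. By $(*)$, distinct elements of $\Lambda$ have distinct exponents $a$. So $\Lambda$ is countable, and it is finite by (S1).

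\emph{Item 2.} By Lemma~\ref{le:fast} and \eqref{dr}, $r_k\to0$ along a subsequence. By \eqref{weak}, this subsequence satisfies \eqref{Lambda2}.

\emph{Item 3.} With $c,a,\xi$ as in \eqref{curve}, put $\eps_k=2^{-k}$, $\eta_k=c\,\eps_k^a$ and $\nu_k=\eps_k^\xi$. Let $w^k$ be the point with these parameters and $X^kS^k=\nu_kI$. Applying \eqref{compare} to $w^k$ and $\bar w(\eps_k/2)$ gives $r_k=O(\nu_k)$. Then $(*)$ and \eqref{weak} give $f_k\to\bar v$. Moreover, by \eqref{cross},
\[
X^k\bullet S^{k+1}+X^{k+1}\bullet S^k\le g_k+g_{k+1}+\eps_kp_{k+1}+\eta_kq_{k+1}+J\eps_k\eta_k=O(\nu_{k+1}).
\]
Dividing by $\nu_{k+1}$ shows that $X^k\bullet(X^{k+1})^{-1}$ and $S^k\bullet(S^{k+1})^{-1}$ are bounded. So the sequence obeys the fraction-to-the-boundary rule with some $\zeta>0$, and it is fast.

\emph{Item 4.} Suppose that $v(\PP)$ is finite. For $\eps>0$ the value $v(\eps,0)$ is finite. Relation \eqref{ends}, applied to the pair $\PP(\eps,0)$, $\DD(\eps,0)$, gives $v(\eps,\eta)\to v(\eps,0)$ as $\eta\downarrow0$. By \eqref{rbound}, optimal points satisfy
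\[
\limsup_{\eta\downarrow0}\,r\le2\bigl(v(\eps,0)-v(\eps/2,0)\bigr).
\]
Since $v(\eps,0)\to v(\PP)$ as $\eps\downarrow0$, a diagonal sequence satisfies \eqref{Lambda2} with $\bar v=v(\PP)$. If $v(\DD)$ is finite, take the two limits in the opposite order.

Now let $\tv$ be continuous at both ends, and let $\bar v\in\Lambda$ have exponent $a$ in \eqref{curve}. Let $0<\lambda<\infty$.

If $a>1$, then $\bar\eta(\eps)<\lambda\eps$ for small $\eps$. Inequality \eqref{sub2}, at an optimal point with parameters $(\eps,\lambda\eps)$, gives $v(\eps,\bar\eta(\eps))\ge v(\eps,\lambda\eps)-O(\eps)$. Thus $\bar v\ge\tv(\lambda)$. Letting $\lambda\downarrow0$ gives $\bar v=v(\PP)$.

If $a<1$, the same argument with the two values of $\eta$ exchanged gives $\bar v\le\tv(\lambda)$. Letting $\lambda\to\infty$ gives $\bar v=v(\DD)$.

If $a=1$, then \eqref{sub1} and \eqref{sub2} at $\bar w(\eps)$ give
\begin{equation}\label{flat}
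v(\bar\eta(\eps)/\lambda,\bar\eta(\eps))\le\bar v+o(1),\qquad v(\eps,\lambda\eps)\ge\bar v-o(1).
\end{equation}
Both left sides tend to $\tv(\lambda)$. So $\tv=\bar v$ on $(0,\infty)$, and continuity gives $\bar v=v(\PP)=v(\DD)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gamma}]
\emph{Item 1.} Let $\tilde I_p,\tilde I_d\succ0$ define $\tilde\rho$. Choose $\lambda>0$ so small that $E_p=I_p-\lambda\tilde I_p$ and $E_d=I_d-\lambda\tilde I_d$ are positive definite. Let $(X,S)$ attain $\rho(t)$, and let $(\tilde X,\tilde S)$ attain $\tilde\rho(\lambda t)$. The orthogonality argument for \eqref{cross} gives
\[
tE_d\bullet(X-\tilde X)+tE_p\bullet(S-\tilde S)-t^2E_p\bullet E_d=(X-\tilde X)\bullet(S-\tilde S)\le0.
\]
Hence $\rho(t)=O(1+\tilde\rho(\lambda t))$. By symmetry the two exponents agree.

\emph{Item 2.} If $\gamma=0$, the points attaining $\rho(t)$ stay bounded as $t\downarrow0$, and any accumulation point is a complementary pair. Conversely, taking a complementary pair as $w'$ in \eqref{cross} gives $\rho(t)\le p'+q'+Jt$.

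\emph{Item 3.} Here $\tv$ is finite, and \eqref{rbound} gives
\[
\limsup_{t\downarrow0}t\rho(t)\le2\bigl(\tv(1/2)-\tv(2)\bigr).
\]
So $\gamma\le1$, and $\gamma<1$ if $\tv$ is constant on $(0,\infty)$. Conversely, if $\gamma<1$, the points attaining $\rho(t)$ have $r\to0$. Then \eqref{flat} holds for them with $\bar v=\tv(1)$, so $\tv$ is constant on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\gamma>0$. By \eqref{dr} and \eqref{diag}, there is $c>0$ such that every point with $\eps=\eta=t$ sufficiently small satisfies
\begin{equation}\label{dlow}
d\ge c\,t^{1-\gamma}-2g.
\end{equation}
Under the assumptions of item 2 this gives $\liminf d_k>0$, so item 2 follows from Lemma~\ref{le:fast}.

For item 1 put $\omega=\gamma+\sigma-1>0$. Consider a large $k$ with $t_{k+1}<t_k$. Let $w'$ be the point of the segment $[w^k,w^{k+1}]$ whose parameters equal $t'=\max\{t_{k+1},t_k/2\}$. We have $X^k+X'\preceq2(X^k+X^{k+1})$, and similarly for $S$. Therefore
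\[
g_k+g'\le\Gamma(w^k,w')\le4\Gamma(w^k,w^{k+1})=O(t_k^\sigma).
\]
Both $t_k^\sigma$ and $t_k$ are $o(t_k^{1-\gamma})$. By \eqref{dlow}, $\min\{d_k,d'\}$ is at least a positive constant times $t_k^{1-\gamma}$. So Theorem~\ref{th:speed} applies and gives $\log(t_k/t')=O(t_k^{\omega/2})$.

For large $k$ this is less than $\log2$, so $t'=t_{k+1}$. It follows that
\[
t_{k+1}^{-\omega/2}\le t_k^{-\omega/2}\exp\bigl(O(t_k^{\omega/2})\bigr)\le t_k^{-\omega/2}+O(1).
\]
The same bound is trivial if $t_{k+1}\ge t_k$. Summing gives $t_k^{-\omega/2}=O(k)$.
\end{proof}

\section{Application to Infeasible Interior-point Algorithms}\label{sec:app}

\subsection{The Algorithm of Potra and Sheng}

In this subsection we allow strong infeasibility. Let
\[
t_*=\inf\{t\ge0:\PP(t,t)\text{ and }\DD(t,t)\text{ are feasible}\}.
\]
Both problems are strongly feasible for $t>t_*$. Hence the shifted pair $\PP(t_*,t_*)$, $\DD(t_*,t_*)$ is asymptotically pd-feasible, and $t_*=0$ exactly when the original pair is. Let $\gamma$ be the growth exponent of the shifted pair. The iterates are positive definite, so $t_k>t_*$.

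\begin{theorem}\label{th:ps}
Apply the algorithm of Potra and Sheng, initialized as in Section~\ref{sec:ipm}, to an arbitrary SDP.
\begin{enumerate}
\item If $t_*=0$ and $\gamma=0$, it stops with a complementary pair, or $t_k\to0$ Q-linearly.
\item If $t_*=0$ and $\gamma>0$, then
\[
t_k\asymp X^k\bullet S^k\asymp k^{-2/\gamma},\qquad \|X^k\|_F+\|S^k\|_F\asymp k^2.
\]
\item If $t_*>0$, then $t_k\to t_*$. The convergence is Q-linear if $\gamma\le1$, and $t_k-t_*\asymp k^{-2/(\gamma-1)}$ if $\gamma>1$.
\end{enumerate}
\end{theorem}

Item 1 is due to Potra and Sheng, and is included for comparison.

For $t>t_*$, let $(\hat X(t),\hat S(t))$ belong to the point with $\eps=\eta=t$ and $\hat X\hat S=\nu_0tI$. Put $R(t)=I_d\bullet\hat X(t)+I_p\bullet\hat S(t)$. This function is analytic and semialgebraic. In the rest of this subsection a prime denotes $d/dt$.

\begin{lemma}\label{le:step}
There is $c>0$ such that $s_k\ge c\,(1+t_k|R'(t_k)|)^{-1/2}$ for all $k$.
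\end{lemma}

\begin{proof}
We drop the index $k$ and write $X^{1/2}SX^{1/2}=\nu(I+E)$, so that $\|E\|_F\le\alpha$.

First we compare $X$ with $\hat X=\hat X(t)$. Let $T=X^{-1/2}\hat X^{1/2}$ and $W=TT^T$. By \eqref{cross}, $X\bullet\hat S+\hat X\bullet S=X\bullet S+n\nu$. After division by $\nu$, this reads
\[
\tr(W+W^{-1}-2I)=-(W-I)\bullet E.
\]
Put $\ell=\|W-I\|_F$. In terms of the eigenvalues $\lambda_i$ of $W$, the left side is $\sum_i(\lambda_i-1)^2/\lambda_i\ge\ell^2/(1+\ell)$. The right side is at most $\alpha\ell$. So $\ell\le\alpha/(1-\alpha)<1$, and $T$ and $T^{-1}$ are bounded uniformly in $k$.

Next we bound the tangent $(\hat U,\hat V)=-t(\hat X',\hat S')$ of the path. Put
\[
\hat G_X=\hat X^{-1/2}\hat U\hat X^{-1/2},\qquad \hat G_S=\hat X^{1/2}\hat V\hat X^{1/2}/\nu.
\]
Differentiating $\hat S=\nu_0t\hat X^{-1}$ gives $\hat G_X+\hat G_S=-I$. The matrices $\hat X'-I_p$ and $\hat S'-I_d$ are orthogonal, so $\hat X'\bullet\hat S'=R'-J$. Therefore
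\begin{equation}\label{tangent}
\|\hat G_X\|_F^2+\|\hat G_S\|_F^2=n-2\,\hat U\bullet\hat V/\nu=n+2t(J-R')/\nu_0.
\end{equation}

Finally we compare the predictor direction with this tangent. Put
\begin{align*}
D_X&=X^{-1/2}UX^{-1/2},&G_X&=X^{-1/2}\hat UX^{-1/2}=T\hat G_XT^T,\\
D_S&=X^{1/2}VX^{1/2}/\nu,&G_S&=X^{1/2}\hat VX^{1/2}/\nu=T^{-T}\hat G_ST^{-1}.
\end{align*}
Equation \eqref{newton} becomes $D_X+D_S=-I-E-\sym(D_XE)$. Hence
\[
\|D_X+D_S\|_F\le2\sqrt n+\alpha\|D_X\|_F.
\]
Both the predictor direction and the tangent satisfy \eqref{lin}. So $D_X-G_X$ and $D_S-G_S$ are orthogonal, and the norm of each is at most the norm of their sum. Using $\alpha<1/2$, we get
\[
\max\{\|D_X\|_F,\|D_S\|_F\}\le4\bigl(\sqrt n+\|G_X\|_F+\|G_S\|_F\bigr).
\]
Together with \eqref{tangent}, this gives $\delta_k=\|D_XD_S\|_F=O(1+t|R'(t)|)$. The lemma follows from \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ps}]
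We use an elementary fact. Suppose that $0<u_{k+1}\le u_k(1-c\,u_k^a)$ with $a,c>0$. Since $(1-x)^{-a}\ge1+ax$ for $0\le x<1$, we have $u_{k+1}^{-a}\ge u_k^{-a}+ac$. Hence $u_k=O(k^{-1/a})$.

Let $t_*=0$. Then \eqref{diag}, with $g=n\nu_0t$, gives $R(t)=O(t^{-\gamma})$. By (S3) and the continuity of $R'$, we have $t|R'(t)|=O(t^{-\gamma})$ on all of $(0,1]$. Lemma~\ref{le:step} yields
\[
t_{k+1}\le t_k(1-c\,t_k^{\gamma/2}).
\]
This proves item 1.

If $\gamma>0$, there is no complementary pair, so the algorithm does not stop, and $t_k=O(k^{-2/\gamma})$. For the reverse bound, apply Theorem~\ref{th:lower} with $\sigma=1$ to the local sequence of predicted and corrected points. By \eqref{diag},
\[
\rho(2t_k)-O(1)\le p_k+q_k\le\rho(t_k/2)+O(1).
\]
So $p_k+q_k\asymp t_k^{-\gamma}\asymp k^2$. Since $I_p,I_d\succ0$, this proves item 2.

Now let $t_*>0$. Put $u=t-t_*$ and $\bar\gamma=\max\{1,\gamma\}$. A point with both parameters equal to $t$ is a point of the shifted pair with both parameters equal to $u$. For that pair, \eqref{diag} with $g\le n\nu_0$ gives $R=O(u^{-\bar\gamma})$. By (S3), $|R'|=O(u^{-\bar\gamma-1})$. Lemma~\ref{le:step} gives $s_k\ge c\,u_k^{(\bar\gamma+1)/2}$, so
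\[
u_{k+1}=u_k-s_kt_k\le u_k\bigl(1-c\,t_*u_k^{(\bar\gamma-1)/2}\bigr).
\]
This proves the upper bounds in item 3. For $\gamma>1$, the lower bound is Theorem~\ref{th:lower} for the shifted pair, with $\sigma=0$.
\end{proof}

\noindent{\bf Remark.}
Zhang's algorithm generates a local sequence with $t_k,g_k\to0$ on asymptotically pd-feasible problems \cite{TLMO}. By item 2 of Theorem~\ref{th:lower}, neither $t_k$ nor $g_k$ converges linearly when $\gamma\ge1$.

\subsection{The Homogeneous Self-dual Embedding}

We again assume asymptotic pd-feasibility. Start the embedding \cite{YTM,LSZ} from the initial iterate of Section~\ref{sec:ipm}, with $\tau=\mu=1$. Its iterates have $X,S\succ0$ and $\tau,\kappa,\mu>0$, and they satisfy
\begin{equation}\label{hsd}
A(X)=\tau b+\mu A(I_p),\qquad \tau C+\mu I_d-A^*y=S,\qquad b^Ty-C\bullet X-\kappa=\mu z_0,
\end{equation}
where the constant $z_0$ is determined by the initial iterate. Path-following algorithms drive $\mu$ to zero linearly and maintain
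\begin{equation}\label{hsdn}
X^k\bullet S^k\asymp\tau_k\kappa_k\asymp\mu_k.
\end{equation}
The approximate solution they report is the point
\[
w^k=(X^k/\tau_k,\ S^k/\tau_k,\ y^k/\tau_k,\ t_k,\ t_k),\qquad t_k=\mu_k/\tau_k.
\]

\begin{theorem}\label{th:hsd}
Every sequence with \eqref{hsd}, \eqref{hsdn} and $\mu_k\to0$ satisfies $t_k\to0$. If $\gamma>0$, then
\[
\tau_k\asymp\mu_k^{\gamma/(1+\gamma)},\qquad \kappa_k\asymp t_k\asymp\mu_k^{1/(1+\gamma)},\qquad g(w^k)\asymp t_k^{1-\gamma}.
\]
If $0\le\gamma<1$, then $g(w^k)\to0$ and both modified objective values tend to $\tv(1)$. If $\gamma\ge1$, their difference $g(w^k)$ stays bounded away from zero.
\end{theorem}

\begin{proof}
We drop the index $k$ and evaluate $g,d,r$ at $w^k$. By \eqref{hsdn}, $g\asymp\kappa/\tau\asymp t/\tau$. By \eqref{hsd}, $d=\kappa/\tau+z_0t$. So \eqref{dr} gives
\[
r=g+\kappa/\tau+(z_0+c_0)t+Jt^2.
\]
Fix $\lambda\in(0,1)$ so small that $\lambda g/(1-\lambda)\le\kappa/(2\tau)$ along the sequence. The upper bound in \eqref{diag} then gives $\kappa/(2\tau)\le t(\rho(\lambda t)+|z_0+c_0|)$. Hence
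\begin{equation}\label{tau}
1/\tau=O(1+\rho(\lambda t)).
\end{equation}

By \eqref{cross}, the function $\rho(t)-Jt$ is nonincreasing. If $t$ stayed bounded away from zero along a subsequence, \eqref{tau} would give $t=\mu/\tau=O(\mu t)$ there. This is impossible as $\mu\to0$. So $t\to0$, and \eqref{tau} gives $1/\tau=O(t^{-\gamma})$ and $g=O(t^{1-\gamma})$.

The lower bound in \eqref{diag} gives $\rho(2t)=O(1+1/\tau)$. For $\gamma>0$ we conclude that $\tau\asymp t^\gamma$. Then $\mu=t\tau\asymp t^{1+\gamma}$, and the stated orders follow. The assertions on the objective values follow from \eqref{weak}.
\end{proof}

Theorems~\ref{th:ps} and~\ref{th:hsd} separate the two families of algorithms. Take any SDP whose optimal values are finite and equal but not both attained. To bring $t_k$ and $g_k$ below a tolerance $\epsilon$, the embedding needs $O(\log(1/\epsilon))$ iterations, while the algorithm of Potra and Sheng needs $\Theta(\epsilon^{-\gamma/2})$. When $\gamma\ge1$, the embedding still reduces the residuals linearly, but it does not close the complementarity gap. Theorem~\ref{th:lower} shows that no local sequence with $\eps_k=\eta_k$ can do both.

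\section{Examples}\label{sec:ex}

\noindent{\bf Example 1 (an unattained optimum).}
Let $n=2$, and let $\PP$ be $\min\{x_{11}:x_{12}=1,\ X\succeq0\}$. It is strongly feasible, and $v(\PP)=v(\DD)=0$. For $I_p=I_d=I$, the optimal point with $\eps=\eta=t$ has
\[
x_{22}=1/x_{11}=\sqrt{(1+t)/t},\qquad \tr S=1+2t,\qquad v(t,t)=2\sqrt{t(1+t)}.
\]
Thus $\gamma=1/2$. Even on this problem, the algorithm of Potra and Sheng is sublinear, with $t_k\asymp k^{-4}$ and $f_k\asymp k^{-2}$. The embedding has $\tau_k\asymp\mu_k^{1/3}$ and $\kappa_k\asymp\mu_k^{2/3}$.

\medskip
\noindent{\bf Example 2 (duality gaps).}
Ramana's instance, as presented in \cite[Example 1]{TLMO}, has the dual problem
\[
\max\ y_1\quad\text{s.t.}\quad\begin{pmatrix}1-y_1&0&0\\0&-y_2&-y_1\\0&-y_1&0\end{pmatrix}\succeq0.
\]
Here $v(\DD)=0$ and $v(\PP)=1$. For $I_p=I_d=I$, it is shown there that $\tv(\lambda)=1-\lambda$ for $\lambda\le1/2$ and $\tv(\lambda)=1/(4\lambda)$ for $\lambda\ge1/2$. Hence $\gamma=1$ and $\Lambda=\{0,1\}$.

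Every number in $(0,1)$ is the limit of $f_k$ for the algorithm of Potra and Sheng from a suitable initial iterate, and always $g_k\asymp k^{-2}$. No local sequence with $\eps_k,\eta_k\to0$ has such a limit and $g_k=O(k^{-a})$ with $a>2$, whatever its directions and stepsizes. So the exponent $1/2$ in the condition $\sum_k\sqrt{g_k}<\infty$ cannot be increased.

In \cite[Example 3]{TLMO} both problems are weakly infeasible, and $\tv$ decreases continuously from $+\infty$ to $-\infty$. There $\Lambda=\emptyset$, so no fast sequence has a finite limiting value.

\medskip
\noindent{\bf Example 3 (a strongly feasible problem).}
Lemma~\ref{le:segment} also gives explicit bounds on regular problems. Consider the following version of Khachiyan's example (see \cite{PT}), with $n=2l+1$ and $l\ge1$:
\[
\max\ -(y_0+\dots+y_l)\quad\text{s.t.}\quad y_0-6\ge0,\quad\begin{pmatrix}1&y_{i-1}\\y_{i-1}&y_i\end{pmatrix}\succeq0\quad(i=1,\dots,l).
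\]
It is strongly feasible. So is its primal problem, because $b=A(I)$. We may therefore allow zero parameters in what follows. Start from $(X^0,S^0,y^0)=(2I,2I,0)$, so that $I_p=I$ and $I_d=2I-C\succ0$.

For $0\le\eps\le1/4$ define
\[
y_0(\eps)=6-8\eps,\qquad y_i(\eps)=\frac{y_{i-1}(\eps)^2}{1+\eps}-2\eps.
\]
We have $y_0\ge4$ and, by induction, $y_i\ge y_{i-1}^2/2$. Hence $y_i\ge2^{2^i+1}$. This vector is the componentwise smallest feasible solution of $\DD(\eps,\eta)$, so $v(\eps,\eta)=-(1+\eta)\sum_iy_i(\eps)$. Again by induction, each $y_i$ is decreasing and convex, and $d^2y_i/d\eps^2\ge2y_{i-1}^2/(1+\eps)^3\ge y_{i-1}^2$ for $i\ge1$. Thus $-v_{\eps\eps}\ge4\cdot2^{2^l}$.

Consider a $K$-local sequence with $g_k\le G$ for all $k$. Apply Lemma~\ref{le:segment} to $w^k$ and $(X^k,S^{k+1},y^{k+1},\eps_{k+1},\eta_k)$, whose gaps are at most $2KG$. One step covers a part of $[1/8,1/4]$ of length at most $2\sqrt{KG}\cdot2^{-2^{l-1}}$. Reducing the dual residual by a factor of $8$ therefore takes at least
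\[
\frac{2^{2^{l-1}}}{16\sqrt{KG}}
\]
steps. If the complementarity gap never exceeds its initial value, we may take $G=4n$, and the number of steps is doubly exponential in $n$.

\section{Concluding Discussion}

The function $v(\eps,\eta)$ was used in \cite{TLMO} to identify the limit of an infeasible interior-point algorithm. We have shown that its curvature also controls the speed. This gives the rate of the algorithm of Potra and Sheng on every SDP, matching lower bounds for local methods, and the finite set of values that such methods can approach linearly.

The results have three limitations. Outside Example 3, the constants depend on the instance and are not estimated. The matching upper bounds are proved for one algorithm only. Finally, the lower bounds concern a single run of local steps whose residuals remain multiples of the initial ones. They do not apply to a scheme that fixes a tolerance in advance and solves one regularized problem from scratch.

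Item 3 of Theorem~\ref{th:finite} shows that a linearly convergent run towards $v(\PP)$ exists whenever $v(\PP)$ is finite, but its construction uses the unknown exponents in \eqref{curve}. It would be useful to have a stepsize rule that finds such a run from the observable ratio of $b^Ty-C\bullet X$ to $X\bullet S$.

\end{document}
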